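# DAMPED FEASIBILITY STEPS BASED ON A FINITE HYPERBOLIC KERNEL FUNCTION SOLVE EVERY FEASIBLE MONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

This paper asks whether a kernel function that is finite at the boundary can act as a barrier on its own. We take the feasibility step of Guerdouh, Chikouche and Kheirfam, which is induced by a finite hyperbolic kernel, and damp it by a fixed fraction-to-the-boundary rule. No centering step, neighbourhood or merit function is used. We prove that the residual and the duality gap tend to zero on every feasible monotone linear complementarity problem (LCP), from every positive starting point and for every update parameter $\theta\in(0,1)$. For $\theta<3/4$ the convergence is linear. From the usual starting point its rate depends on the dimension but not on the problem data; the constant is not explicit. These results hold for all kernels with finite slope at zero and sufficient quadratic growth. They rely on polyhedrality: the semidefinite version of the algorithm can stall.

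*Keywords:* linear complementarity problems, infeasible interior-point method, finite kernel function, global convergence

*Classification:* 90C51, 90C33

## 1. INTRODUCTION

Monotone LCPs include linear and convex quadratic optimization [2]. Infeasible interior-point methods (IIPMs) solve them from a positive point that need not satisfy the equations. The convergence proofs of Kojima et al. [5] and Zhang [12] shorten the step so that the iterates remain in a neighbourhood of the central path. Roos [9] introduced a full-Newton step IIPM in which centering steps serve this purpose, and Mansouri et al. [7] extended it to monotone LCPs. Recently, Lee and Yun [6] treated a large class of search directions in this scheme, again with a small neighbourhood and an update parameter of order $1/n$.

Many search directions are induced by kernel functions (KFs), and most KFs tend to infinity at zero. Bai et al. [1] introduced the finite KF $\frac{t^2-1}{2}+\frac{e^{\sigma(1-t)}-1}{\sigma}$. They let $\sigma$ grow with $n$, so that the boundary lies above every level of the barrier that their algorithm visits. The finite KFs $\frac12(t-1)^2$ and $(t-1)^2$ were used in full-Newton step IIPMs in [4, 11]. Guerdouh et al. [3] proposed the finite hyperbolic KF

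$$\psi(t)=\frac{t^2-1}{2}-\int_1^t\frac{\cosh(1)}{\cosh(y)}\,dy.\tag{1}$$

Their algorithm takes $\theta=\frac1{22n}$ and follows each feasibility step by logarithmic centering steps. They report good results with constant values of $\theta$ up to $0.7$, and note that these have no guarantee.

In all these works the iterates are kept away from the boundary by construction, so the finiteness of the barrier is never tested. We therefore ask: *if the centering steps and the neighbourhood are removed, does the KF (1) by itself prevent the iterates from jamming at the boundary?*

There is reason for doubt. For a small product $x_is_i$, the restoring term of the logarithmic direction is about $\mu$. For (1) it is of order $\sqrt{\mu x_is_i}$, so it vanishes at the boundary and can be outweighed by the second-order error of a step.

Our contribution is a positive answer for every KF satisfying condition (2) below. This includes all the KFs above, with any fixed $\sigma>0$. The steps go at most a fixed fraction $\gamma<1$ of the way to the boundary.

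- For every $\theta\in(0,1)$ and every positive start, the residual and the gap tend to zero if the LCP is feasible. Otherwise the residual tends to the smallest feasible multiple of the initial residual (Theorem 3.4).
- For feasible problems and $\theta<3/4$, the iterates stay in a neighbourhood of the central path although none is imposed, and $\mathcal O(\log\frac1\epsilon)$ iterations suffice. From the starting point of [3], the constant is independent of the data (Theorem 3.10).

The constant is obtained by compactness. We do not claim that it is polynomial in $n$, so we do not improve the factor $n$ in the bounds of [3, 6, 7]. To our knowledge, these are the first convergence results for a fixed finite KF in which centrality is not controlled.

We use several classical tools: comparison with a convex combination of the starting point and a solution [5, 12], piecewise affine solutions of parametric LCPs [2], the reduction of horizontal LCPs [10], and bases of maximal volume.

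Operations on vectors are componentwise, $e$ is the vector of ones, $\|\cdot\|$ is the Euclidean norm, and $v_{\min}=\min_iv_i$. A vector of $\mathbb R^{2n}$ is written $\zeta=(\zeta_x,\zeta_s)$, and $\zeta_J$ consists of its pairs $(\zeta_{x,i},\zeta_{s,i})$ with $i\in J$.

Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives a semidefinite counterexample, and Section 5 contains concluding remarks.

## 2. PRELIMINARIES

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, not necessarily symmetric, and let $q\in\mathbb R^n$. For $z=(x,s)$ put $Rz=s-Mx$. The monotone LCP is

$$(P)\qquad Rz=q,\quad z\ge0,\quad x^Ts=0.$$

It is *feasible* if the first two conditions can be satisfied. A feasible monotone LCP has a solution [2, Theorem 3.1.2].

### 2.1. Perturbed problems and finite kernel functions

Given $z^0>0$, let $r^0=Rz^0-q$. Problem $(P_\nu)$ is $(P)$ with $q+\nu r^0$ in place of $q$. The values $\nu\in[0,1]$ for which it is feasible form an interval $[\nu^*,1]$, and $(P)$ is feasible exactly when $\nu^*=0$.

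Throughout, $\psi$ is strictly convex and continuously differentiable on $[0,\infty)$, with $\psi(1)=\psi'(1)=0$. We put $p=-\psi'$ and require, for some constant $\kappa$,

$$0<p(0)<\infty,\qquad p(t)\le\kappa-t\quad(t\ge0).\tag{2}$$

For (1) we have $p(t)=\frac{\cosh(1)}{\cosh(t)}-t$, and $\kappa=\cosh(1)$ works.

### 2.2. An iteration of the algorithm

For $z>0$ and $\mu>0$ let $v=\sqrt{xs/\mu}$. The feasibility direction $\Delta=(\Delta x,\Delta s)$ of [3] is the unique solution of

$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=\mu v\,p(v).\tag{3}$$

**Algorithm 1.**

> **Input:** $\theta,\gamma\in(0,1)$, $\epsilon>0$, $z^0>0$, $\mu_0>0$.
> Set $z:=z^0$, $\mu:=\mu_0$, $\nu:=1$.
> **while** $\max\{x^Ts,\|Rz-q\|\}>\epsilon$:
> 1. Solve (3).
> 2. Set $\bar\alpha:=\sup\{\alpha:z+\alpha\Delta\ge0\}$ and $\alpha:=\min\{1,\gamma\bar\alpha\}$.
> 3. Set $z:=z+\alpha\Delta$, $\mu:=(1-\alpha\theta)\mu$, $\nu:=(1-\alpha\theta)\nu$.

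When $\alpha=1$, this is the feasibility step of [3]. In the analysis we ignore the stopping test, so a *run* is an infinite sequence. It satisfies $\mu_k=\nu_k\mu_0$ and

$$Rz^k=q+\nu_kr^0,\qquad z^{k+1}\ge(1-\gamma)z^k,\qquad v^{k+1}\ge(1-\gamma)v^k.\tag{4}$$

### 2.3. Monotone subspaces and trajectories

For an index set $J$, which is omitted when $J=\{1,\dots,n\}$, put

$$Q_J(\zeta)=\sum_{i\in J}\zeta_{x,i}\zeta_{s,i},\qquad \langle\zeta,\eta\rangle_J=\sum_{i\in J}(\zeta_{x,i}\eta_{s,i}+\zeta_{s,i}\eta_{x,i}).$$

Thus $Q_J(\zeta+\eta)=Q_J(\zeta)+\langle\zeta,\eta\rangle_J+Q_J(\eta)$. For $z>0$ put

$$w=xs,\quad u=\sqrt w,\quad \Lambda_z\zeta=s\zeta_x+x\zeta_s,\quad \|\zeta\|_{z,J}^2=\sum_{i\in J}\Big(\frac{s_i}{x_i}\zeta_{x,i}^2+\frac{x_i}{s_i}\zeta_{s,i}^2\Big).$$

Expanding squares and using the Cauchy–Schwarz inequality gives

$$\|\zeta\|_{z,J}^2=\|(\Lambda_z\zeta/u)_J\|^2-2Q_J(\zeta),\qquad Q_J(\zeta)\le\tfrac14\|(\Lambda_z\zeta/u)_J\|^2,\tag{5}$$

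$$|\langle\zeta,\eta\rangle_J|\le\|\zeta\|_{z,J}\|\eta\|_{z,J},\qquad \frac{|\zeta_{x,i}|}{x_i},\ \frac{|\zeta_{s,i}|}{s_i}\le\frac{\|\zeta\|_z}{u_i}.\tag{6}$$

A subspace of $\mathbb R^{2n}$ is *monotone* if $Q\ge0$ on it; an example is $\ker R$. Monotonicity and the quantities above are invariant under swapping $x_i$ with $s_i$, and under rescaling $(x_i,s_i)$ to $(\lambda_ix_i,s_i/\lambda_i)$ with $\lambda_i>0$.

**Lemma 2.1.** (cf. [10]) After some pairs are swapped, every monotone subspace is contained in $\ker R$ for some positive semidefinite $M$.

*Proof.* On the subspace, $\zeta_x+\zeta_s\mapsto\zeta_x-\zeta_s$ is a well-defined linear contraction. Extend it by zero on the orthogonal complement of its domain to a contraction $C$ of $\mathbb R^n$. With $F=(I+C)/2$ and $G=(I-C)/2$, the subspace lies in the monotone subspace $\{(Fy,Gy):y\in\mathbb R^n\}$. Expanding $\det(F+G)=1$ by multilinearity in the rows shows that $F$ is nonsingular after suitable swaps. Take $M=GF^{-1}$. □

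The next notion covers both runs and their rescaled limits.

**Definition 2.2.** A *trajectory* of dimension $n\ge1$ consists of points $z^k>0$ in $\mathbb R^{2n}$ and numbers $h_k>0$, $k\ge0$, with two properties: $z^{k+1}\ge(1-\gamma)z^k$, and the vectors $d^k-d^0$ span a monotone subspace, where $d^k=(z^{k+1}-z^k)/h_k$.

By Lemma 2.1 we may assume that $Rd^k=-b$ for a fixed vector $b$. We put $f^k=\Lambda_{z^k}d^k$ and $c^k=f^k/u^k$, so that

$$w^{k+1}=w^k+h_kf^k+h_k^2d_x^kd_s^k.\tag{7}$$

Given a nonempty set $J$, we write

$$g_k=Q_J(z^k),\qquad \phi_k=\sum_{i\in J}f_i^k,\qquad \Omega_k=Q_J(d^k).$$

Then $g_{k+1}=g_k+h_k\phi_k+h_k^2\Omega_k$. Every run is a trajectory, with

$$h_k=\alpha_k\mu_k,\qquad d^k=\Delta^k/\mu_k,\qquad b=\theta r^0/\mu_0,\qquad c^k=p(v^k)/\sqrt{\mu_k}.\tag{8}$$

## 3. ANALYSIS OF THE ALGORITHM

We first give conditions under which a trajectory with $\sum h_k<\infty$ cannot approach the boundary. This yields global convergence. Applying the same result to rescaled limits of runs then gives the iteration bound.

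### 3.1. Technical lemmas

**Lemma 3.1.** Every trajectory satisfies the following.

(a) $u^{k+1}\le u^k+\frac12h_kc^k$.

(b) $w^{k+1}\ge(1-\gamma)(w^k+h_kf^k)$.

(c) If $c_i^k\ge\lambda>0$ for all $i\in J$, then $\phi_k\ge\lambda\sqrt{g_k}$. If also $\Omega_k\ge-(1-\gamma)\lambda^2/4$, then
$$g_{k+1}\ge g_k+\min\{g_k,\tfrac12\lambda h_k\sqrt{g_k}\}.$$

*Proof.* Let $\xi,\eta\ge-\gamma$ be the relative changes of $x_i$ and $s_i$. Then $\xi+\eta=h_kf_i^k/w_i^k$ and $w_i^{k+1}=(1+\xi)(1+\eta)w_i^k$. Part (a) is the arithmetic–geometric mean inequality. Part (b) follows from

$$(1+\xi)(1+\eta)=(\xi+\gamma)(\eta+\gamma)+(1-\gamma)(1+\gamma+\xi+\eta).$$

In (c), $\phi_k\ge\lambda\sum_Ju_i^k\ge\lambda\sqrt{g_k}$. If $(1-\gamma)h_k\phi_k\ge2g_k$, then (b) gives $g_{k+1}\ge2g_k$. Otherwise $h_k<2\phi_k/((1-\gamma)\lambda^2)$. Hence $h_k\Omega_k\ge-\phi_k/2$, and $g_{k+1}\ge g_k+h_k\phi_k/2$. □

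**Lemma 3.2.** Let $A$ be a linear map on $\mathbb R^{2n}$, let $z^k>0$, and let $\tau_k>0$ tend to $0$ or to $\infty$. Suppose that

$$Az^k=\hat q+\tau_k\hat b+o(\tau_k),\qquad g_k=Q_J(z^k)=o(\tau_k^2).$$

Then there is a vector $a$ with $Aa=\hat b$ and $Q_J(a)=0$ such that $\|a\|_{z^k,J}\to0$ along a subsequence.

*Proof.* Put $\ell_k=g_k^{1/4}\tau_k^{1/2}$, so that $\sqrt{g_k}=o(\ell_k)$ and $\ell_k=o(\tau_k)$. Call an entry of $z_J^k$ *small* if it is at most $\ell_k$. For large $k$, every pair in $J$ contains a small entry. Pass to a subsequence on which the positions of the small entries are fixed, and let $E$ be the subspace of vectors vanishing at these positions.

The distance from $\hat q+\tau_k\hat b$ to the subspace $AE$ is $o(\tau_k)$. If $\tau_k\to\infty$, this gives $\hat b\in AE$. If $\tau_k\to0$, it gives first $\hat q\in AE$ and then $\hat b\in AE$.

Choose $a\in E$ with $Aa=\hat b$. Then $Q_J(a)=0$. If $i\in J$ and $a_{x,i}\ne0$, then $x_i^k>\ell_k$, so $s_i^k/x_i^k\le g_k/\ell_k^2\to0$. The case $a_{s,i}\neq0$ is symmetric. □

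### 3.2. Analysis of the steps near the boundary

**Proposition 3.3.** Consider a trajectory such that

$$\sum_kh_k<\infty,\qquad \sum_kh_k\|d^k\|_{z^k}^2<\infty,\qquad u^k\to\bar u,\qquad c^k\to\bar c.$$

Suppose that $\bar c_i>0$ whenever $\bar u_i=0$. Then $\bar u>0$.

*Proof.* Suppose that $J=\{i:\bar u_i=0\}$ is nonempty, and let $I$ be its complement. Choose $\lambda>0$ with $c_i^k\ge\lambda$ for $i\in J$ and all large $k$. Put

$$T_k=\sum_{j\ge k}h_j,\qquad \beta_k=h_k/T_k\in(0,1),\qquad \bar w=\bar u^2,\qquad \bar f=\bar c\,\bar u.$$

*Step 1: expansions.* Sum (7) from $k$ to $\infty$. Each component of the quadratic term contributes at most $T_k\sum_{j\ge k}h_j\|d^j\|_{z^j}^2=o(T_k)$ in absolute value. Hence

$$w^k=\bar w-T_k\bar f+o(T_k),\qquad g_k=o(T_k).\tag{9}$$

The Cauchy–Schwarz inequality gives $\sum_{j\ge k}h_j\|d^j\|_{z^j}=o(\sqrt{T_k})$. By (6), the same estimate holds for the sum of the absolute relative changes of each entry of $z_I$. So $z_I^k$ has a positive limit $\bar z_I$, and $z_I^k-\bar z_I=o(\sqrt{T_k})$.

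Define $\Lambda\zeta=\bar s_I\zeta_{x,I}+\bar x_I\zeta_{s,I}$. Since $(x_I^k-\bar x_I)(s_I^k-\bar s_I)=w_I^k-\Lambda z^k+\bar w_I$, we obtain

$$\Lambda z^k=2\bar w_I-T_k\bar f_I+o(T_k).\tag{10}$$

Also $Rz^k=\bar q+T_kb$ for a fixed $\bar q$. With $A=(R,\Lambda)$, $\hat q=(\bar q,2\bar w_I)$ and $\hat b=(b,-\bar f_I)$, this reads

$$Az^k=\hat q+T_k\hat b+o(T_k).\tag{11}$$

*Step 2: a comparison segment.* The polyhedral cone $\{Ay:y_J\ge0\}$ contains the points (11). Hence it contains $\hat q$, and $\hat b$ satisfies each of its defining inequalities that is active at $\hat q$. So it contains $\hat q+t\hat b$ for small $t\ge0$. Consider the system

$$Ay=\hat q+t\hat b,\qquad y_J\ge0,\qquad Q_J(y)=0.\tag{12}$$

The matrix $M_{II}+\operatorname{diag}(\bar s_I/\bar x_I)$ is positive definite, so $y_I$ can be eliminated. What remains is a feasible LCP in $y_J$. Its matrix is a Schur complement of a positive semidefinite matrix, and is therefore positive semidefinite. Thus (12) is solvable for all small $t\ge0$.

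The solutions $(t,y)$ form finitely many polyhedra, whose projections on the $t$-axis are closed intervals. One of these intervals contains $[0,t_0]$ for some $t_0>0$. So on $[0,t_0]$ there is a solution of the form

$$y(t)=(1-t/t_0)y^0+(t/t_0)y^1.$$

Put $B_k=\langle z^k,y^0\rangle_J\ge0$ and $\zeta=z^k-y(T_k)$. Then $R\zeta=0$, so $Q(\zeta)\ge0$. Moreover $\Lambda\zeta=o(T_k)$, so (5) at $\bar z_I$ gives $Q_I(\zeta)\le o(T_k^2)$. Finally,

$$Q_J(\zeta)=g_k-\langle z^k,y(T_k)\rangle_J\le g_k-(1-T_k/t_0)B_k.$$

Since $T_kg_k=o(T_k^2)$, these three estimates give

$$B_k\le g_k+o(T_k^2).\tag{13}$$

They also give $-Q_I(\zeta)\le g_k$, so $\|\zeta\|_{\bar z,I}\to0$ by (5). Hence $y_I^0=\bar z_I$.

*Step 3: a recursion.* Now let $\zeta=z^k+T_kd^k-y^0$. Again $R\zeta=0$. By (9), (10) and $y_I^0=\bar z_I$,

$$(\Lambda_{z^k}\zeta)_I=2w_I^k+T_kf_I^k-\Lambda z^k=o(T_k).$$

So $Q_I(\zeta)\le o(T_k^2)$ by (5). We have $z^k+T_kd^k=\beta_k^{-1}z^{k+1}-(\beta_k^{-1}-1)z^k$ and $B_{k+1}\ge0$. Therefore

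$$Q_J(\zeta)\le g_k+T_k\phi_k+T_k^2\Omega_k+(\beta_k^{-1}-1)B_k.$$

Using $Q(\zeta)\ge0$ and (13), we find positive $\varepsilon_k\to0$ with

$$0\le\beta_k^{-1}(g_k+\varepsilon_kT_k^2)+T_k\phi_k+T_k^2\Omega_k.$$

Multiplying by $\beta_k^2$ bounds $h_k^2\Omega_k$ from below, and gives

$$g_{k+1}\ge(1-\beta_k)(g_k+h_k\phi_k)-\varepsilon_kh_kT_k.\tag{14}$$

*Step 4: $g_k=o(T_k^2)$.* Suppose instead that $g_k\ge\eta^2T_k^2$ for some $\eta>0$ and infinitely many $k$. Every sufficiently large $k$ with this property satisfies $g_{k+1}\ge(1-\beta_k)g_k$. For $\beta_k\ge\gamma$ this follows from Lemma 3.1(b). For $\beta_k<\gamma$ it follows from (14), because

$$(1-\beta_k)\phi_k\ge(1-\gamma)\lambda\eta T_k\ge\varepsilon_kT_k.$$

Since $T_{k+1}=(1-\beta_k)T_k$, we get $g_{k+1}/T_{k+1}\ge g_k/T_k$. In particular $g_{k+1}\ge\eta^2T_{k+1}^2$. By induction, the positive sequence $g_k/T_k$ is eventually nondecreasing. This contradicts (9).

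*Step 5: conclusion.* Since $g_k\to0$, there is a subsequence on which $g_{k+1}<g_k$. By (11) and Step 4, Lemma 3.2 applies to it and provides a vector $a$ with $Aa=\hat b$. Then $R(d^k+a)=0$ and $(\Lambda_{z^k}(d^k+a))_I\to\bar f_I-\bar f_I=0$. Along a further subsequence, (5) and (6) give

$$0\le Q(d^k+a)\le\Omega_k+o(1)\sqrt{\|c_J^k\|^2-2\Omega_k}+o(1).$$

Hence $\liminf\Omega_k\ge0$ on this subsequence. Lemma 3.1(c) now gives $g_{k+1}>g_k$ for its large indices, a contradiction. □

### 3.3. Global convergence

**Theorem 3.4.** Let $(P)$ be monotone and let $\psi$ be as in Section 2.1. For all $\theta,\gamma\in(0,1)$, $z^0>0$ and $\mu_0>0$, Algorithm 1 satisfies $\nu_k\to\nu^*$. If $(P)$ is feasible, then $Rz^k-q\to0$ and $(x^k)^Ts^k\to0$, so the algorithm terminates for every $\epsilon>0$.

*Proof.* The sequence $\nu_k$ decreases to some $\bar\nu\ge\nu^*$. Suppose that $\bar\nu>\nu^*$. Then $\mu_k$ has a positive limit and $\sum\alpha_k<\infty$. By (8), $c^k$ is bounded above, so $u^k$ converges by Lemma 3.1(a). Hence $c^k$ converges too, and $\bar c_i>0$ whenever $\bar u_i=0$.

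Take $\tilde z\ge0$ with $R\tilde z=q+\nu^*r^0$. Put $\lambda_k=(\nu_k-\nu^*)/(1-\nu^*)$ and $\hat z^k=\lambda_kz^0+(1-\lambda_k)\tilde z$. Since $R(z^k-\hat z^k)=0$,

$$\lambda_k\langle z^k,z^0\rangle\le\langle z^k,\hat z^k\rangle\le Q(z^k)+Q(\hat z^k).\tag{15}$$

As $\inf\lambda_k>0$, the sequence $z^k$ is bounded.

From $d_s^k=Md_x^k-b$ we get $Q(d^k)\ge-b^Td_x^k$. So (5) gives

$$\sum_{k<l}h_k\|d^k\|_{z^k}^2\le\sum_{k<l}h_k\|c^k\|^2+2b^T(x^l-x^0),$$

which is bounded in $l$. By Proposition 3.3, $\bar u>0$. The iterates thus lie in a compact subset of the open orthant, where the directions are bounded. So $\inf\alpha_k>0$, a contradiction.

If $\nu^*=0$, then $\mu_k\to0$ and $\sum\alpha_k=\infty$. Lemma 3.1(a) and (2) give

$$u^{k+1}\le\Big(1-\frac{\alpha_k}2\Big)u^k+\frac{\alpha_k}2\kappa\sqrt{\mu_k}\,e.\tag{16}$$

Hence $\limsup_ku_i^k\le\kappa\sqrt{\mu_l}$ for all $i$ and $l$, and $u^k\to0$. □

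### 3.4. The scaled search directions and rescaled limits

Call a trajectory a *model* if $c^k=p(0)e$ for all $k$ and, for some constant $K$,

$$\|d^k\|_{z^k}\le K,\qquad h_k\ge u_{\min}^k/K\tag{17}$$

for all $k$. Models describe the smallest products of a run after magnification.

**Lemma 3.5.** Consider trajectories of dimension $n$ with $u_{\min}^0=1$, indexed by $m\to\infty$ (the index is suppressed). Suppose there is a constant $K$ such that, for each fixed $k$:

(i) (17) and $u_{\min}^k\le2$ hold for all large $m$;

(ii) $c^k-c^0\to0$, and $c_i^0\to p(0)$ along every subsequence on which $u_i^0$ is bounded.

Then there is a model of dimension at most $n$ with $\sup_ku_{\min}^k\le2$. If $\|u^0\|\to\infty$, its dimension is less than $n$.

*Proof.* Rescale so that $x^0=s^0=u^0$. Pass to a subsequence on which every $u_i^0$ converges in $[1,\infty]$, and let $J\ne\emptyset$ be the set of indices with finite limits.

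Fix $k$. For $i\notin J$ we have $u_i^k\ge(1-\gamma)^ku_i^0\to\infty$. So for large $m$ the minima $u_{\min}^k$ and $u_{\min}^{k+1}$ are attained in $J$. At an index $i$ attaining the second one, Lemma 3.1(b) gives $4\ge(1-\gamma)^{k+1}h_kc_i^k$. Hence $h_k$ is bounded, and by (17) it is bounded away from zero.

By (6), the relative changes in step $k$ are bounded on $J$ and tend to zero off $J$. Consequently $z_J^k$ stays in a compact set of positive vectors, $x_i^k/s_i^k\to1$ for $i\notin J$, and $d^k$ is bounded. Take a diagonal subsequence on which all $h_k$, $z_J^k$ and $d^k$ converge.

Let $\zeta$ be a linear combination of the limits of the vectors $d^k-d^0$. Then $Q(\zeta)\ge0$. By (ii), $\zeta_{x,i}+\zeta_{s,i}=0$ for $i\notin J$. Thus $Q_J(\zeta)\ge0$, and the limits of $z_J^k$ and $h_k$ form the required model. □

**Lemma 3.6.** Every model satisfies $\sup_ku_{\min}^k=\infty$.

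*Proof.* Take a counterexample of least dimension. If $\sum h_k<\infty$, then $u^k$ converges by Lemma 3.1(a), and its limit is positive by Proposition 3.3. This contradicts (17). So $\tau_k=\sum_{j<k}h_j\to\infty$, and $Rz^k=Rz^0-\tau_kb$.

Let $J$ contain all indices. On any subsequence where $g_k$ is bounded, Lemma 3.2 gives $a$ with $Ra=-b$ and, along a further subsequence,

$$0\le Q(d^k-a)\le\Omega_k+K\|a\|_{z^k}=\Omega_k+o(1).$$

So for each $H>0$, Lemma 3.1(c) applies at all large $k$ with $g_k\le H$. As $\sum h_k=\infty$, the sequence $g_k$ exceeds $H$ at arbitrarily large indices. After such an index it stays above $(1-\gamma)H$, by Lemma 3.1(b) and (c). Hence $g_k\to\infty$.

Choose $k_m\to\infty$ with $u_{\min}^{k_m}\ge\frac12\sup_{k\ge k_m}u_{\min}^k$. Start the trajectory at $k_m$, and divide all $z^k$ and $h_k$ by $u_{\min}^{k_m}$. This preserves $d^k$, $c^k$ and (17). The new initial vectors satisfy $\|u^0\|\to\infty$, so Lemma 3.5 gives a counterexample of smaller dimension. □

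In the rest of this section we assume that $\theta<3/4$ and that, for some $\rho\ge1$,

$$(P)\text{ has a solution }z^*\le\rho z^0,\qquad \rho^{-1}e\le v^0\le\rho e.\tag{18}$$

Every run on a feasible problem satisfies (18) for some $\rho$. The start used in [3] is $x^0=\xi_pe$, $s^0=\xi_de$, $\mu_0=\xi_p\xi_d$, with $\|x^*\|_\infty\le\xi_p$ and $\|s^*\|_\infty\le\xi_d$. It satisfies (18) with $\rho=1$. *Constants below may depend on $n,\theta,\gamma,\psi,\rho$, but not otherwise on the problem or the run.*

Put $V=\max\{\rho,\kappa/(2\sqrt{1-\theta}-1)\}$. For $\alpha\in[0,1]$, concavity of the square root gives

$$\Big(1-\frac\alpha2\Big)V+\frac\alpha2\kappa\le\big(1-\alpha+\alpha\sqrt{1-\theta}\big)V\le\sqrt{1-\alpha\theta}\,V.$$

So (16) and induction yield

$$v^k\le Ve\quad\text{for all }k.\tag{19}$$

**Lemma 3.7.** For all $K,\delta>0$ there is $\delta'>0$ with the following property. If $k_1\le k_2$, $v_{\min}^{k_1}\ge\delta$, and $\|\Delta^k\|_{z^k}\le K\sqrt{\mu_k}$ for $k_1\le k<k_2$, then $v_{\min}^{k_2}\ge\delta'$.

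*Proof.* Otherwise, for each $m$ there is such a stretch of a run with $v_{\min}^{k_2}<(1-\gamma)^m\delta/m$. Take its last index with $v_{\min}\ge\delta/m$, renumber it as $0$, and put $\varepsilon=v_{\min}^0$. By (4), $\varepsilon\le\delta/((1-\gamma)m)\to0$, and the stretch has at least $m$ further steps. On these steps

$$(1-\gamma)^k\varepsilon\le v_{\min}^k\le\varepsilon.$$

Multiply the points by a constant, and the parameters $\mu_k$ by its square, so that $\mu_0=1$.

Fix $k$, and let $i$ attain $v_{\min}^{k+1}$. Then $v_i^k\le\varepsilon/(1-\gamma)\to0$, and Lemma 3.1(b) gives $\varepsilon^2\ge(1-\gamma)\alpha_kv_i^kp(v_i^k)$. So $\alpha_k=\mathcal O(\varepsilon)$ as $m\to\infty$.

By (6), each component of $u$ changes in step $k$ by at most $\alpha_k\|\Delta^k\|_{z^k}$. Hence $\mu_k\to1$ and $v^k-v^0\to0$ for each fixed $k$. As $p$ is uniformly continuous on $[0,V]$, also $c^k-c^0\to0$.

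For large $m$ we have $\alpha_k<1$, so $\alpha_k=\gamma\bar\alpha_k\ge\gamma u_{\min}^k/(K\sqrt{\mu_k})$ by (6). After dividing $z^k$ and $h_k$ by $\varepsilon$, the hypotheses of Lemma 3.5 therefore hold with the constant $2K/\gamma$. The resulting model contradicts Lemma 3.6. □

The next lemma shows that the scaled directions are bounded except in boundedly many ranges of $\nu$.

**Lemma 3.8.** There is a constant $K$ such that, in each run, $\|\Delta^k\|_{z^k}\le K\sqrt{\mu_k}$ unless $\nu_k$ lies in one of at most $n4^n$ intervals of the form $(\frac23\tilde\nu,2\tilde\nu)$.

*Proof.* Regard $R$ as the matrix $[-M\ \ I]$. For each basis $\mathcal B$ of its columns, the components of $R_{\mathcal B}^{-1}(q+\nu r^0)$ are affine functions of $\nu$. Let $\tilde\nu$ range over the positive roots of the nonconstant ones. If $\nu>0$ is outside the stated intervals, its distance from every root is at least $\nu/2$. Hence, for all bases,

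$$|\nu R_{\mathcal B}^{-1}r^0|\le2|R_{\mathcal B}^{-1}(q+\nu r^0)|.$$

Let $\nu=\nu_k$ be such a value, and let $z=z^k$. Choose $\mathcal B$ to maximize $|\det R_{\mathcal B}|\prod_{j\in\mathcal B}z_j$. Cramer's rule gives $|R_{\mathcal B}^{-1}R_j|z_j\le z_{\mathcal B}$ for every column $R_j$, so $|R_{\mathcal B}^{-1}Rz|\le(n+1)z_{\mathcal B}$. The basic solution $a$ of $Ra=\nu r^0$ therefore satisfies $|a|\le2(n+1)z$. By (19),

$$\|a\|_z\le2(n+1)\sqrt{2n}\,V\sqrt{\mu_k}.$$

Since $R(\Delta^k+\theta a)=0$, (5) gives

$$\|\Delta^k+\theta a\|_z\le\sqrt{\mu_k}\,\|p(v^k)\|+\sqrt2\,\|a\|_z.$$

The claim follows from (19) and the triangle inequality. □

It remains to control the passage through these intervals.

**Lemma 3.9.** For every $\delta>0$ there is an integer $N(\delta)$ such that $v_{\min}^k\ge\delta$ implies $\nu_{k+N(\delta)}\le\nu_k/3$.

*Proof.* Let $\hat z=\nu_kz^0+(1-\nu_k)z^*$. By (18), $z^*\le\rho\hat z$ and $Q(\hat z)\le2\rho\nu_kQ(z^0)\le2n\rho^3\mu_k$. As in (15),

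$$\langle z^k,z^*\rangle\le\rho n(V^2+2\rho^3)\mu_k.$$

Rescale so that $\mu_k=1$ and $x^k=s^k=v^k$, and let $L$ be the image of $\ker R$. The triple $(L,z^*,z^k)$ then lies in a fixed compact set. Indeed, $L$ is an $n$-dimensional monotone subspace, $z^k\in[\delta,V]^{2n}$, and $z^*\ge0$ is bounded by the last inequality.

In these terms, (3) reads

$$\Delta+\theta(z-z^*)\in L,\qquad \Lambda_z\Delta=\mu v\,p(v).$$

By (5), $\Lambda_z$ maps $L$ bijectively onto $\mathbb R^n$. So the direction depends continuously on $(L,z^*,z,\mu)$, and so does $\alpha=1/\max\{1,\max_j(-\Delta_j/(\gamma z_j))\}$. For each $j$, the value of $\mu$ after $j$ steps is thus a continuous function on the compact set.

By Lemma 2.1, every triple in the set defines a run on a feasible monotone LCP. By Theorem 3.4, these functions decrease pointwise to zero. Dini's theorem makes the convergence uniform. □

### 3.5. Iteration bound

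**Theorem 3.10.** Let $(P)$ be monotone, let $\psi$ be as in Section 2.1, and let $\theta\in(0,\frac34)$ and $\gamma\in(0,1)$. There are positive constants $\delta_*$, $V$ and $C$, depending only on $n,\theta,\gamma,\psi,\rho$, such that every run satisfying (18) obeys

$$\delta_*e\le v^k\le Ve\quad\text{for all }k.$$

Moreover, with $E_0=\max\{(x^0)^Ts^0,\|r^0\|\}$ and $0<\epsilon\le E_0$, Algorithm 1 stops after at most

$$C\Big(1+\log\frac{E_0}{\epsilon}\Big)$$

iterations. For the starting point of [3], $\rho=1$ and the constants are independent of $M$ and $q$.

*Proof.* Suppose that $v_{\min}\ge\delta$ at some index; initially $\delta=1/\rho$. By Lemmas 3.7 and 3.8, $v_{\min}\ge\delta'$ up to and including the first index $k$, from this one on, at which $\nu_k$ lies in an exceptional interval. If there is no such index, the bound holds forever.

By Lemma 3.9, after $N(\delta')$ further steps $\nu$ has left this interval for good. During these steps $v_{\min}\ge(1-\gamma)^{N(\delta')}\delta'$, by (4). We now repeat the argument with this value as $\delta$. There are at most $n4^n$ intervals, so we obtain a constant $\delta_*>0$ with $v_{\min}^k\ge\delta_*$ for all $k$. The upper bound is (19).

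Lemma 3.9 now gives $\nu_{jN(\delta_*)}\le3^{-j}$ for all $j$. By (4), (18) and (19),

$$\max\{(x^k)^Ts^k,\|Rz^k-q\|\}\le\rho^2V^2\nu_kE_0.$$

So $N(\delta_*)\lceil\log_3(\rho^2V^2E_0/\epsilon)\rceil$ iterations suffice. □

## 4. A SEMIDEFINITE EXAMPLE

Lemma 3.2 and Step 2 of Proposition 3.3 use the fact that the orthant has finitely many faces. We show that Theorem 3.4 can fail without this property. Failures of other directions in semidefinite optimization were found by Muramatsu and Vanderbei [8].

For a strictly feasible primal-dual pair $(X,S)$, let $W\succ0$ satisfy $WSW=X$, and put $\mathcal V=W^{-1/2}XW^{-1/2}/\sqrt\mu$. The Nesterov–Todd direction induced by $\psi$ is the unique direction that preserves the primal and dual equations and satisfies

$$\Delta X+W\Delta SW=\sqrt\mu\,W^{1/2}p(\mathcal V)W^{1/2}.\tag{20}$$

We use it in Algorithm 1, with $\bar\alpha$ the largest step that preserves semidefiniteness.

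**Proposition 4.1.** Fix $\psi$ as in Section 2.1 and $\theta,\gamma\in(0,1)$. Consider the following problem in matrices of order $m+2$:

$$\min\Big\{\operatorname{tr}X:\ X_{11}=1,\ \ \sqrt{2m}\,X_{12}+\sum_{j=3}^{m+2}X_{jj}=m,\ \ X\succeq0\Big\}.$$

Start at the feasible central point $X=S=I$, with $\mu_0=1$. If $m$ is large enough, the duality gap never falls below $m/4$.

*Proof.* We claim that the iterates have the form $X=X_1\oplus\xi I_m$ and $S=S_1\oplus\xi I_m$, where

$$X_1=\begin{pmatrix}1&y\\y&y^2+u^2\end{pmatrix},\qquad S_1=\begin{pmatrix}y^2+u^2&-y\\-y&1\end{pmatrix},\qquad y=\sqrt{m/2}\,(1-\xi),$$

and $u,\xi>0$. At such a point $W=(X_1/u)\oplus I_m$ and $\mathcal V=(uI_2\oplus\xi I_m)/\sqrt\mu$. Put

$$\Delta\xi=\tfrac12\sqrt\mu\,p(\xi/\sqrt\mu),\qquad \Delta y=-\sqrt{m/2}\,\Delta\xi,\qquad \chi=2y\Delta y+\sqrt\mu\,u\,p(u/\sqrt\mu),$$

$$\Delta X=\begin{pmatrix}0&\Delta y\\\Delta y&\chi\end{pmatrix}\oplus\Delta\xi\, I_m,\qquad \Delta S=\begin{pmatrix}\chi&-\Delta y\\-\Delta y&0\end{pmatrix}\oplus\Delta\xi\, I_m.$$

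These directions preserve the primal and dual equations. Their first blocks satisfy $\Delta X_1S_1+X_1\Delta S_1=(\chi-2y\Delta y)I_2$. Multiplying on the right by $X_1/u^2$ gives the first block of (20), and the second block is immediate. This proves the claim, and shows that a step $\alpha$ changes $u$ to $u_+$, where

$$u_+^2=u^2+\alpha\sqrt\mu\,u\,p(u/\sqrt\mu)-\alpha^2(\Delta y)^2.$$

The first direction is zero, so after one iteration $\xi=u=1$ and $\mu_1=1-\theta$. Consider the region

$$\tfrac12(1+\sqrt{\mu_1})\le\xi\le1,\qquad \tfrac12\mu_1\le\mu\le\mu_1,\qquad 0<u\le1.$$

Uniformly on this region, $-\Delta\xi=\Theta(1)$ and $\Delta y=\Theta(\sqrt m)$. Also $p(u/\sqrt\mu)=\mathcal O(1)$, because $p(0)$ is finite. With $t=\alpha\Delta y/u$, we get

$$u_+^2/u^2=1+\mathcal O(m^{-1/2})\,t-t^2.$$

As $m\to\infty$, the boundary is therefore first reached at $t=1+o(1)$. For large $m$ the algorithm takes $\alpha=\gamma\bar\alpha=\mathcal O(u/\sqrt m)$, and $u_+^2\le(1-\gamma^2/2)u^2$.

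As long as the iterates stay in the region, their step lengths thus sum to $\mathcal O(m^{-1/2})$. The total decreases of $\xi$ and $\mu$ obey the same bound. For large $m$ the region is never left, and $\operatorname{tr}(XS)\ge m\xi^2\ge m/4$. □

## 5. CONCLUSIONS AND REMARKS

On monotone LCPs, the finite hyperbolic KF acts as a barrier without any help. Its feasibility steps, damped by a fixed fraction, solve every feasible problem from every positive start. For $\theta<3/4$ they generate their own neighbourhood of the central path and converge linearly. The same algorithm can stall on a semidefinite problem.

Two questions remain open. The first is the growth in $n$ of the constant in Theorem 3.10, for which our proof gives no estimate. The second is whether linear convergence persists for $\theta\ge3/4$. The upper bound on $v^k$ can fail beyond this value. For the KF (1) with $n=1$, $M=1$, $q=0$, $x^0=s^0$ and $\gamma\ge\frac12$, all steps are full and $x^k\ge2^{-k}x^0$, so $v^k\to\infty$ when $\theta>3/4$.
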